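# Offline Constrained Multi-Objective Reinforcement Learning at Single-Objective Uncertainty via Localized Dual Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline constrained multi-objective reinforcement learning, a fixed dataset is used to minimize a convex preference function of a vector of costs under a convex constraint. Wu, Zhang, Yang and Wang (2021) bound the suboptimality and the constraint violation by the width of a confidence set for the entire transition kernel. We show that the uncertainty of a single scalar prediction is enough when the sampled state-action pairs are fixed in advance.

For tabular models with horizon $H$, $D$ objectives and arbitrary visit counts $n$, we give a polynomial-time algorithm whose error, apart from the usual penalty constant, is
$$\widetilde O\Big(\sqrt D\,H\;\mathbb E_{\pi^*}\min\Big\{1,\Big(\sum_{h=1}^H\frac1{1+n_h(s_h,a_h)}\Big)^{1/2}\Big\}\Big).$$
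The number of states enters only through logarithms, and there is no coverage condition or lower-order term. We prove a matching lower bound for every profile of counts. For an arbitrary convex model class, including linear kernel models, we show that the confidence width can be replaced by a two-point modulus that involves no complexity measure of the class.

## 1 Introduction

Decisions in medicine, driving and resource allocation involve several costs at once. Some are traded against each other and others must stay within limits. Experimentation is often unsafe in these applications, so the policy has to be learned from logged data, which may cover the environment very unevenly.

Wu et al. (2021) formalize this problem as an offline constrained multi-objective Markov decision process (CMOMDP) and propose Pessimistic Dual Iteration (PEDI). Their main theorem bounds the suboptimality, up to an optimization error, by
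$$2(1+\rho)\sqrt D\sum_{h=1}^H\mathbb E_{\pi^*}\big[\Gamma_h(s_h,a_h)+\|\Gamma_h^c(s_h,a_h)\|_\infty\big],\tag{1}$$
and the violation by $2/\rho$ times the same quantity. Here $\rho$ is a penalty constant, $\Gamma_h^c$ is a confidence width for the costs, and $\Gamma_h$ is of order $H$ times a confidence width for the whole next-state distribution.

With $S$ states, their tabular widths make (1) of order $(1+\rho)\sqrt D\,SH\sum_h\mathbb E_{\pi^*}[n_h^{-1/2}]$. Their lower bound is of order $\sum_h\mathbb E_{\pi^*}[(1+n_h)^{-1/2}]$.

Part of this gap has a structural cause. With one objective, the estimated value at step $h+1$ is independent of the samples at step $h$, so only one scalar must be predicted at each pair. With several objectives, the dual variable depends on all samples and destroys this independence. Moreover, feasibility concerns the whole value vector of the returned policy, and a greedy policy is discontinuous in the dual variable. This raises the following question.

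*Can an offline CMOMDP be solved, under arbitrarily uneven coverage, with only the uncertainty that a single objective incurs?*

We give a positive answer, with three contributions.

1. **Tabular models (Theorem 1).** Localized Dual Iteration (LODI) removes the factor $S$ and combines the uncertainties of the $H$ steps in quadrature, which saves up to a further $\sqrt H$. It does not need the monotone preference function or the lower target set that PEDI requires.
2. **Optimality (Theorem 2).** The dependence on $D$, $H$ and the counts is optimal up to logarithms for every count profile.
3. **Convex model classes (Theorem 3).** A bound of the form (1) holds with a two-point modulus in place of the confidence width, at the price of a factor $\widetilde O(\sqrt H)$. This is an existence result and holds in expectation.

Our data assumption is stronger than that of Wu et al., who allow fully adaptive data collection. Appendix A shows that the first bound is false in their data model.

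### 1.1 Related work

**Offline single-objective RL.** Jin et al. (2021) bound the error of pessimism by the uncertainty along an optimal policy. Yin and Wang (2021) and Li et al. (2024) obtain sharp tabular versions. These analyses use dynamic programming for one fixed reward.

**Constrained and multi-objective RL.** In the online setting, Yu et al. (2021) use bonuses with a factor $\sqrt{\min\{S,D\}}$, on top of the scale $\sqrt D$ of the costs. Offline, Chen et al. (2022) come within a horizon factor of the minimax rate for discounted constrained MDPs under a concentrability condition. Hong and Tewari (2024) and Ko et al. (2025) treat function approximation under coverage conditions.

With a simulator, Vaswani et al. (2022) settle the case of one constraint, and Buckley et al. (2025) pay at least linearly for several. Wang (2026) obtains logarithmic dependence on $D$ for all linear preferences under uniform sampling. That result controls scalarized values and does not address constraints on the value vector. To our knowledge, no earlier bound for arbitrary counts matches the single-objective one.

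**Techniques.** Our proofs adapt several known ideas.

- The outer loop follows recursive regularization and iterative localization (Allen-Zhu, 2018; Feldman et al., 2020; Bassily et al., 2023).
- The dual variable is analyzed through leave-one-out stability (Bousquet and Elisseeff, 2002).
- Penalties of order $1/n$ appear in Ménard et al. (2021), and our quadratic transform is modelled on the quasi-optimism of Lee and Oh (2025).
- Our counter combines approximate counting (Morris, 1978) with a halting state (Kidambi et al., 2020).
- Theorem 3 uses the modulus of Donoho and Liu (1991), posterior sampling with minimax duality (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019), and pinning (Montanari, 2008).

## 2 Preliminaries

### 2.1 Constrained multi-objective MDPs

There are $S$ states, $A\ge2$ actions, a horizon $H$ and a fixed initial state $s_1$. A *pair* $x=(h,s,a)$ always carries its step. Playing $x$ yields an outcome $y=(c,s')\sim P_x$, consisting of a cost $c\in[0,1]^D$ and a next state. Policies may be randomized and history-dependent. The value of $\pi$ is $V^\pi=\mathbb E_\pi\sum_hc_h$.

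Let $g:\mathbb R^D\to\mathbb R$ be convex and $1$-Lipschitz in $\|\cdot\|_2$, and let $\mathcal W^*$ be closed and convex. Let $\pi^*$ minimize $g(V^\pi)$ subject to $V^\pi\in\mathcal W^*$. Define
$$\mathrm{SubOpt}(\pi)=g(V^\pi)-g(V^{\pi^*}),\qquad \mathrm{Violation}(\pi)=\mathrm{dist}(V^\pi,\mathcal W^*).$$

**Assumption 1 (Exact penalty).** For a known $\rho>0$, every policy satisfies $\mathrm{SubOpt}(\pi)\ge-\frac\rho2\mathrm{Violation}(\pi)$.

The angle condition of Wu et al. implies this with $\rho=2/\sin\gamma_{\max}$ (their Lemma 4, taken from Yu et al.). Put $f=g+\rho\,\mathrm{dist}(\cdot,\mathcal W^*)$. Then
$$f(V^\pi)-f(V^{\pi^*})\le\varepsilon\quad\Longrightarrow\quad\mathrm{SubOpt}(\pi)\le\varepsilon,\quad\mathrm{Violation}(\pi)\le2\varepsilon/\rho.\tag{2}$$
We therefore study the minimization of an arbitrary convex Lipschitz function $f(V^\pi)$.

### 2.2 The offline dataset

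**Assumption 2 (Fixed design).** The dataset consists of independent outcomes $y_i\sim P_{x_i}$, $i\in[N]$, at deterministic pairs $x_1,\dots,x_N$.

The counts $n(x)=\#\{i:x_i=x\}$ are arbitrary and may vanish. Independent trajectories fit the assumption if we keep one prespecified step of each and condition on its pair.

**Definition 1 (Path uncertainty).** With $x_h=(h,s_h,a_h)$ denoting the pairs on a trajectory of $\pi$,
$$\mathrm{Unc}(\pi)=\mathbb E_\pi\min\Big\{1,\Big(\sum_{h=1}^H\frac1{1+n(x_h)}\Big)^{1/2}\Big\}.$$

Throughout, $C$ denotes an absolute constant.

## 3 Localized dual iteration

Let $f$ be $L$-Lipschitz in $\|\cdot\|_p$, where $2\le p<\infty$, and let $1/p+1/q=1$. Divide the costs by $HD^{1/p}$ and replace $f$ by $f(HD^{1/p}\,\cdot)/(LHD^{1/p})$. Then $\|c\|_p\le1/H$ and $f$ is $1$-Lipschitz. Set $f^*(\theta)=\max_{\|V\|_p\le1}\{\langle\theta,V\rangle-f(V)\}$, so that
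$$f(V)=\max_{\|\theta\|_q\le1}\{\langle\theta,V\rangle-f^*(\theta)\}\qquad\text{for }\|V\|_p\le1.\tag{3}$$

For a confidence level $\xi\in(0,1)$, the parameters are as follows.

- $J=\lceil\log_4(N+2)\rceil$ and $u_0=2^{-J}$.
- $\mu_k=2^{k-1}u_0/(H\log 2A)$, and $K$ is the least integer with $\mu_{K+1}\ge1/u_0$.
- $\beta_k=2-(k-1)/K$ and $\delta=1/(4000K)$.
- $\Lambda=\log\big(JHSA/(\delta u_0)\big)$ and $\kappa=(1000p\Lambda/\delta)^2$.
- $R$ is the least odd integer that is at least $32\log(K/\xi)$, and $M=KRJ$.
- $m(x)=\lfloor n(x)/M\rfloor$ and $\ell(x)=\min\{1,\kappa/m(x)\}$, with $\ell(x)=1$ if $m(x)=0$.

### 3.1 An uncertainty counter

We append to the state a *level* $u\in\{u_0,2u_0,\dots,1\}$, initially $u_0$. After the pair $x$ is chosen, draw an independent level $\zeta$ with
$$\Pr(\zeta\ge t)=\min\{1,\ell(x)/t^2\}\qquad\text{for every level }t>u_0.$$
The new level is $v=\max\{u,\zeta\}$, and we call $w=(x,v)$ a *node*.

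If $v<1$, the node is *live* and its outcome law is $P_w=P_x$. This can happen only if $m(x)>\kappa$. If $v=1$, the process has halted and $P_w$ is the point mass at $(0,s)$. In both cases the next augmented state is $(s',v)$.

In this *counter process*, let $\bar V^\pi$ be the value, $U(\pi)\ge u_0$ the expected final level, and $d^\pi(w)$ the probability of visiting $w$. A policy on augmented states is deployed in the real environment by simulating the counter. The two processes can be coupled to agree until halting, so
$$\|V^\pi-\bar V^\pi\|_p\le U(\pi).\tag{4}$$

### 3.2 Pessimistic soft planning

The dual variable is $z=(\theta,\lambda)$, where $\lambda$ has one coordinate per live node. Let
$$\mathcal Z=\{z:\|\theta\|_q\le1,\ \lambda\ge0\},\qquad|z|^2=\|\theta\|_q^2+\|\lambda\|_2^2,\qquad\Psi(z)=e^{\Lambda(|z|^2-2)}.$$
Take outcome laws $(P'_w)$, a penalty $\beta$, a temperature $\mu$ and a reference policy $\pi^{\rm ref}$ of full support. Starting from $W_{H+1}=0$, define
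$$\begin{aligned}
Z_w(c,s')&=\langle\theta,c\rangle+1/H+W_{h+1}(s',v),\\
Q_h(s,u,a)&=\mathbb E_v\big[\beta(v-u)+\lambda_w/\sqrt{m(x)}+P'_wZ_w\big],\\
W_h(s,u)&=-\mu\log\textstyle\sum_a\pi_h^{\rm ref}(a|s,u)\,e^{-Q_h(s,u,a)/\mu},\\
\pi_{z,h}(a|s,u)&=\pi_h^{\rm ref}(a|s,u)\,e^{(W_h(s,u)-Q_h(s,u,a))/\mu}.
\end{aligned}\tag{5}$$
The $\lambda$-term is omitted at halted nodes. Write $W_1(z)$ for $W_1(s_1,u_0)$. The planner returns $\pi_{\hat z}$, where
$$\hat z=\arg\max_{z\in\mathcal Z}\ \{W_1(z)-f^*(\theta)-\Psi(z)\}.\tag{6}$$

The variable $\lambda$ penalizes mass placed on poorly sampled nodes. It makes $\hat z$ move by only $\widetilde O(m^{-1/2})$ when one of the $m$ samples at a node is removed, whatever the other counts are. The exponential form of $\Psi$ lets the strength of regularization adapt to the unknown error.

### 3.3 The complete algorithm

A nearly optimal dual variable does not by itself give a nearly feasible policy. We therefore solve (6) repeatedly, each time pulling twice as hard toward the previous policy.

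**Algorithm 1 (LODI).**

1. Split the samples at each $x$ into $M$ batches of size $m(x)$, indexed by $k\in[K]$, $r\in[R]$ and the levels $v<1$. Let $\pi^0$ be uniform.
2. For $k=1,\dots,K$:
   - For each $r\in[R]$, let $\hat P_w$ at a live node $w=(x,v)$ be the empirical law of batch $(k,r,v)$ at $x$. At halted nodes let $\hat P_w=P_w$.
   - Solve (6) with $\hat P$, penalty $\beta_k+5\delta$, temperature $\mu_k$ and reference $\pi^{k-1}$. Call the result $\pi^{k,r}$.
   - Set $\pi_h^k(a|s,u)\propto\operatorname{median}_r\pi_h^{k,r}(a|s,u)$.
3. Return $\hat\pi=\pi^K$.

## 4 Theoretical results

### 4.1 Tabular CMOMDPs

**Theorem 1.** Suppose Assumption 2 holds and $f:\mathbb R^D\to\mathbb R$ is convex and $L$-Lipschitz in $\|\cdot\|_p$, with $2\le p<\infty$. Let $\iota=\log(HSA(N+2)/\xi)$. With probability at least $1-\xi$, the output of LODI satisfies, simultaneously for all policies $\pi$,
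$$f(V^{\hat\pi})\le f(V^\pi)+C\,p\,\iota^{7/2}\,L\,D^{1/p}H\cdot\mathrm{Unc}(\pi).$$
Given an oracle for $f^*$ and its subgradients, LODI runs in polynomial time. In particular, under Assumption 1,
$$\mathrm{SubOpt}(\hat\pi)\le\varepsilon,\qquad\mathrm{Violation}(\hat\pi)\le\frac{2\varepsilon}\rho,\qquad\varepsilon=C\iota^{7/2}(1+\rho)\sqrt D\,H\cdot\mathrm{Unc}(\pi^*).$$

The proof is in Appendix B.1.

We always have $\mathrm{Unc}(\pi)\le\sum_h\mathbb E_\pi(1+n(x_h))^{-1/2}$. Up to logarithms, Theorem 1 therefore improves the tabular form of (1) by a factor $S$, and by $S\sqrt H$ when the counts along a trajectory are comparable.

The remaining $\sqrt D$ is only the Euclidean size of a cost vector. If $f$ is Lipschitz in $\|\cdot\|_\infty$, as the largest violation among $D$ constraints is, then $p=2+\log D$ makes the dependence on $D$ logarithmic.

### 4.2 Information-theoretic lower bound

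Let $H\ge4$ and $T=\lfloor H/2\rfloor-1$. A *profile* consists of a finite probability vector $(\omega_j)$ and integers $n_{j,1},\dots,n_{j,T}\ge0$ for each $j$. It describes paths that are entered with probabilities $\omega_j$ and carry the given counts. Put
$$b_j=\sum_{t=1}^T\frac1{1+n_{j,t}},\qquad\bar r=\sum_j\omega_j\min\{1,\sqrt{b_j}\}.$$

**Theorem 2.** For every $D$ and every profile, there are a fixed design and a finite family of CMOMDPs containing these paths, with the following properties. Every member satisfies Assumption 1 for all $\rho>0$ and has $\mathrm{Unc}(\pi^*)\le2\bar r$. Every algorithm has
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\sqrt D\,H\,\bar r/128$$
on some member.

The proof is in Appendix B.2. Thus Theorem 1 is tight up to logarithms for bounded $\rho$. We make no claim about the optimal dependence on $\rho$.

### 4.3 Convex model classes and linear kernel CMOMDPs

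Suppose now that $P=(P_x)_x$ lies in a known convex set $\mathcal P$ and that $N\ge2$. Assume that the cost vectors lie in a fixed finite set. Randomized rounding to $\{0,1\}^D$ achieves this without changing any value $V^\pi$.

Let $\|P_x-P'_x\|$ be the larger of two quantities: the total variation distance between the next-state laws, and the $\ell_\infty$ distance between the mean costs. Let $\mathsf h^2(Q,Q')=\sum_y(\sqrt{Q(y)}-\sqrt{Q'(y)})^2$. We use the standard inequalities $\|Q-Q'\|\le\mathrm{TV}(Q,Q')\le\mathsf h(Q,Q')$ and $\mathsf h^2\le\mathrm{KL}$.

**Definition 2 (Two-point uncertainty).** For $I\subseteq[N]$, let
$$\Gamma_I(x)=\sup_{P,P'\in\mathcal P}\frac{\|P_x-P'_x\|}{\big(1+\sum_{i\in I}\mathsf h^2(P_{x_i},P'_{x_i})\big)^{1/2}}.$$
Let $\bar\Gamma(x)=(\mathbb E\,\Gamma_I(x)^2)^{1/2}$, where $I$ is a uniformly random subset of size $\lceil N/2\rceil$.

**Theorem 3.** Suppose Assumption 2 holds and $f$ is convex and $L$-Lipschitz in $\|\cdot\|_\infty$. There is an estimator $\hat\pi$ such that, for all $P\in\mathcal P$ and all policies $\pi$,
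$$\mathbb Ef(V^{\hat\pi})\le f(V^\pi)+CLH\sqrt{\log 2D}\,\Big(\sqrt{H\log A+\log(2HN)}\,\sum_{h=1}^H\mathbb E_\pi\bar\Gamma(x_h)+\frac1N\Big).$$

The proof is in Appendix B.3. For the penalized objective, $L=(1+\rho)\sqrt D$ and (2) holds in expectation. The next statement compares $\Gamma_I$ with confidence widths.

**Proposition 1.**

(a) Let $b$ be a number that may depend on the design. If an estimator based on the samples in $I$ satisfies $\Pr_P(\|\hat P_x-P_x\|\le b)>3/4$ for all $P\in\mathcal P$, then $\Gamma_I(x)\le8b$.

(b) Let $\mathcal P$ be the linear kernel class, with next-state probabilities $\psi(x,s')^\top\theta_h$, mean costs $\varphi(x)^\top\theta_h^i$, and parameter norms at most $B$. For $x$ at step $h$,
$$\Gamma_I(x)\le\max_\phi\|\phi(x)\|_{\Sigma_\phi^{-1}},\qquad\Sigma_\phi=\frac{\mathrm{Id}}{4B^2}+\sum_{i\in I:\ x_i\text{ at step }h}\phi(x_i)\phi(x_i)^\top.$$
Here $\phi$ ranges over $\varphi$ and the maps $\sum_{s'\in\mathcal S'}\psi(\cdot,s')$ for sets of states $\mathcal S'$.

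The proof is in Appendix B.4.

By (a), $\Gamma_I$ is at most a constant times any design-based width computed from the same samples, including those of Wu et al. It can be much smaller. In tabular models it is at most $(1+n)^{-1/2}$ at a pair with $n$ samples in $I$, regardless of $S$. The linear kernel bound of Wu et al. integrates a feature norm over next states and has a multiplier involving the feature dimension and a regularity constant. Part (b) has neither the integral nor the multiplier.

## 5 Conclusion

Under a fixed design, many objectives and convex constraints cost only logarithmic factors in offline tabular RL, for every count profile. For convex model classes, no confidence set for the model is needed. Making Theorem 3 constructive and removing its extra $\sqrt H$ remain open.

## A Justification of Assumption 2

Wu et al. require only that each outcome have the correct law given the past. Part of Theorem 1 survives in that model. Suppose numbers $n(x)$ are fixed in advance, and every $x$ is visited at least $n(x)$ times with probability $1-\xi'$. The successive outcomes at each pair can be realized as a prefix of an i.i.d. sequence, independently across pairs. Keeping the first $n(x)$ of them gives Theorem 1 with probability $1-\xi-\xi'$.

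With the realized counts of an adaptive experimenter, the bound fails even for one objective.

**Proposition 2.** For each $n\ge10$ there is a family of instances with adaptively collected data, with $H=2$, $D=1$ and $S,A,N\le\mathrm{poly}(n)$, such that $\mathrm{Unc}(\pi^*)\le\sqrt{2/n}$ always holds. Every algorithm has expected suboptimality at least $1/5$ on one of them.

*Proof.* Step 2 has $n^6$ states, and $G$ is a uniformly random set of $n^3$ of them. At step 1 there are two main actions of cost $0$. A uniformly chosen one leads uniformly into $G$, and the other leads uniformly into its complement. Each state can also be reached by a shortcut action of cost $1$. At each state of step 2, an independently and uniformly chosen main action costs $0$, and all other actions cost $1$.

The experimenter first plays each main action $n$ times at step 1, followed by a fixed shortcut action. Let $G'$ be the union of $G$ and the observed successors. The experimenter then reaches the states of $G'$ by shortcuts, in increasing order, and plays each main action $n$ times at each. The optimal policy has cost $0$ and uses only pairs with at least $n$ samples.

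With probability at least $1-1/n$, the $2n$ observed successors are distinct. Then $G$ is $G'$ with one of the two lists of successors removed, and the two possibilities are equally likely given the data. So either main action leaves $G'$ with posterior probability at least $(1-1/n)/2$. Outside $G'$, every action has posterior mean cost at least $1/2$. A shortcut costs $1$. Hence the expected cost of any learned policy is at least $(1-1/n)^2/4\ge1/5$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

We use the normalization of Section 3. For Markov policies of the counter process, let
$$\mathrm{KL}(\pi\|\pi')=\mathbb E_\pi\sum_h\mathrm{KL}\big(\pi_h(\cdot|s_h,u_h)\,\|\,\pi'_h(\cdot|s_h,u_h)\big),$$
with the expectation under the true laws. This is the divergence between the two trajectory laws.

The first lemma describes the counter. We write $v_h$ for the level after step $h$.

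**Lemma 1 (Counter).**

(a) For every pair $x$ and current level $u$, we have $\mathbb E[\mathbf 1\{v<1\}\ell(x)/v]\le8\,\mathbb E[v-u]$.

(b) For any outcome laws, policy and starting point, with sums over the remaining live nodes,
$$\mathbb E\sum_h\frac1{v_h\,m(x_h)}\le\frac8\kappa\,\mathbb Ev_H,\qquad\mathbb E\Big(\sum_h\frac1{m(x_h)}\Big)^{1/2}\le\sqrt{\frac8\kappa}\,\mathbb Ev_H.$$

(c) If $\pi$ ignores the counter, then $U(\pi)\le7\sqrt{M\kappa}\,\mathrm{Unc}(\pi)$.

The second lemma says that one planning call approaches the regularized population optimum.

**Lemma 2 (One planning call).** Fix $\beta\in[1,2]$, $\mu>0$ and a reference policy of full support. Let $\pi^\circ$ minimize
$$F(\pi)=f(\bar V^\pi)+\beta U(\pi)+\mu\,\mathrm{KL}(\pi\|\pi^{\rm ref}).$$
Solve (6) on fresh batches with penalty $\beta+5\delta$. Then $\mathbb E[\mu\,\mathrm{KL}(\pi^\circ\|\pi_{\hat z})]\le56\,\delta\,U(\pi^\circ)$. With $60$ in place of $56$, this holds for an approximate solution computable in polynomial time.

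These lemmas are proved in Appendices B.5.1 and B.5.2.

**Boosting.** For $k\le K+1$, let $F_k$ be the function $F$ with parameters $(\beta_k,\mu_k,\pi^{k-1})$, and let $\pi_k^\circ$ minimize it. Fix $k\le K$ and condition on the earlier stages.

Call a copy $r$ *good* if $\mu_k\mathrm{KL}(\pi_k^\circ\|\pi^{k,r})\le480\,\delta\,U(\pi_k^\circ)$. By Lemma 2 and Markov's inequality, the copies are independently good with probability at least $7/8$. By Hoeffding's inequality, at least $3R/4$ are good, except with probability $e^{-R/32}\le\xi/K$.

Let $\mathsf k(a,b)=a\log(a/b)-a+b\ge0$. It decreases in $b$ up to $a$ and increases afterwards. So if $\tilde b$ is the median of $b_1,\dots,b_R$, at least $R/2$ indices have $\mathsf k(a,b_r)\ge\mathsf k(a,\tilde b)$. At least $R/4$ of these are good, which gives
$$\mathsf k(a,\tilde b)\le\frac4R\sum_{r\text{ good}}\mathsf k(a,b_r).$$

Apply this to each action probability and sum over actions. Since $\log t\le t-1$, the left sum dominates the divergence to the normalized median. Averaging along $\pi_k^\circ$ yields
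$$\mu_k\mathrm{KL}(\pi_k^\circ\|\pi^k)\le1920\,\delta\,U(\pi_k^\circ)\le\frac{U(\pi_k^\circ)}{2K}.\tag{7}$$
With probability at least $1-\xi$, this holds for all $k\le K$.

**Localization.** We have $\mu_{k+1}=2\mu_k$ and $\beta_{k+1}=\beta_k-1/K$. So (7) implies
$$F_{k+1}(\pi_k^\circ)\le f(\bar V^{\pi_k^\circ})+\beta_kU(\pi_k^\circ)\le\min F_k.$$
By induction, $F_{K+1}(\pi_K^\circ)\le\min F_1$.

Write $\mathsf K=\mathrm{KL}(\pi_K^\circ\|\hat\pi)$. Total costs have norm at most $1$ and levels lie in $[0,1]$. By (4), Pinsker's inequality and $\beta_{K+1}=1$,
$$\begin{aligned}f(V^{\hat\pi})&\le f(\bar V^{\hat\pi})+U(\hat\pi)\le f(\bar V^{\pi_K^\circ})+U(\pi_K^\circ)+3\sqrt{\mathsf K/2}\\&\le F_{K+1}(\pi_K^\circ)+2/\mu_{K+1}\le\min F_1+2u_0.\end{aligned}$$

Any policy $\pi$ of the original model can be run in the counter process, and some Markov policy there has the same occupancies. Its divergence from the uniform policy is at most $H\log A$. By (4), $\min F_1\le f(V^\pi)+3U(\pi)+u_0$. Therefore
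$$f(V^{\hat\pi})\le f(V^\pi)+6U(\pi)\le f(V^\pi)+42\sqrt{M\kappa}\,\mathrm{Unc}(\pi).$$

Each of $J,K,R,\Lambda$ is $O(\iota)$, so $\sqrt{M\kappa}=O(p\,\iota^{7/2})$. Undoing the normalization proves the first claim. The last claim follows from (2) with $p=2$ and $L=1+\rho$. ∎

### B.2 Proof of Theorem 2

Take $\mathcal W^*=[0,H]^D$ and $g(V)=D^{-1/2}\sum_iV_i$. Every policy is feasible, so Assumption 1 holds.

**The instances.** Step 1 leads to path $j$ with probability $\omega_j$. Position $t$ of this path is visited at step $t+1$ and has two actions, each sampled $n_{j,t}$ times. Put
$$p_{j,t}=\frac1{4b_j(1+n_{j,t})},\qquad\epsilon_j=\tfrac12\min\{1,\sqrt{b_j}\},$$
so that $\sum_tp_{j,t}=1/4$. One action fails with probability $p_{j,t}$ and the other with probability $(1+\epsilon_j)p_{j,t}$. An unknown bit determines which is which.

Failure leads to an absorbing state that costs $(1,\dots,1)$ at each step $h\ge T+2$. There are at least $H/2$ such steps. Otherwise the path continues and ends in a second absorbing state. All other costs are zero.

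Give every remaining pair so many samples that these pairs add at most $\min_jb_j$ to the sum in Definition 1. Then $\mathrm{Unc}(\pi^*)\le2\bar r$.

**The loss.** Along a path there is only one history without failure, so a policy amounts to a random action sequence. The failure probabilities of any sequence sum to at most $3/8$. Replacing right actions by wrong ones one at a time, each replacement at $(j,t)$ raises the total failure probability by at least $\epsilon_jp_{j,t}/2$.

**The information.** For Bernoulli laws, $\mathrm{KL}(a\|b)\le(a-b)^2/(b(1-b))$. Thus flipping bit $(j,t)$ changes the law of the data by a divergence of at most
$$\frac{2n_{j,t}\,\epsilon_j^2\,p_{j,t}}{1-p_{j,t}}\le\frac{2\epsilon_j^2}{3b_j}\le\frac16.$$
By Pinsker's inequality, under uniformly random bits the action at $(j,t)$ is wrong with probability at least $1/4$. The average suboptimality is therefore at least
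$$\frac{\sqrt DH}2\sum_j\omega_j\sum_t\frac{\epsilon_jp_{j,t}}8=\frac{\sqrt DH\,\bar r}{128}.\qquad∎$$

### B.3 Proof of Theorem 3

**Reduction to a prior.** Both sides depend on $\pi$ only through its occupancies, so we may take $\pi$ Markov. Consider estimators that map each of the finitely many datasets to a mixture of deterministic history-dependent policies. They form a compact convex set. For each $(P,\pi)$, the left side minus the right side is convex and continuous on this set.

By the minimax theorem, it suffices to prove the inequality on average under each finitely supported prior on $(P,\pi)$. The estimator may depend on the prior. By convexity of $f$, it may also be randomized.

**The estimator.** Draw $(P,\pi)$ and the data, and reveal the samples in a uniformly random order. Let $O_t$ be the index and outcome of the $t$-th sample. Let $\mathcal F_t=\sigma(O_1,\dots,O_t)$, and write $\Pr_t$ and $\mathbb E_t$ for conditioning on it. Put $T=\lfloor N/2\rfloor$, and let $I$ be the set of the last $N-T$ indices.

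Given $(P,\pi)$, draw a table of fresh next states $Y_x$, one from each $P_x$, independently of each other and of the data. Let $\tau^*$ be a trajectory of $\pi$ that reads its transitions from this table. For a history $\eta=(s_1,a_1,\dots,s_h,a_h)$ define the events
$$E_\eta=\{\tau^*\text{ begins with }\eta\}\ \subseteq\ G_\eta=\{Y_{(i,s_i,a_i)}=s_{i+1}\text{ for all }i<h\}.$$

Let $\pi_t$ choose each action with its conditional probability for $\tau^*$, given $\mathcal F_t$ and the history so far. It acts uniformly where this is undefined. The estimator $\hat\pi$ is the uniform mixture of $\pi_0,\dots,\pi_{T-1}$.

Let $\vartheta\in\{\pm e_1,\dots,\pm e_D\}$ attain the $\ell_\infty$ norm of $\frac1T\sum_{t<T}(V^{\pi_t}-\mathbb E_tV^\pi)$. It is a function of $P$ and the ordered data. The Lipschitz property and Jensen's inequality give
$$\mathbb Ef(V^{\hat\pi})-\mathbb Ef(V^\pi)\le\frac LT\sum_{t<T}\mathbb E\langle\vartheta,V^{\pi_t}-\mathbb E_tV^\pi\rangle.\tag{8}$$

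For an event $G$, let $P^G=\mathbb E_t[P\mid G]$, and let $P^{G,j}$ condition also on $\vartheta=j$. These kernels lie in $\mathcal P$ by convexity. If $\eta$ ends with the pair $x$, put $q_\eta(j)=\Pr_t(\vartheta=j\mid G_\eta)$ and
$$\mathsf a_t(\eta)=\|P_x^{E_\eta}-P_x^{G_\eta}\|,\qquad\mathsf b_t(\eta)=\sum_jq_\eta(j)\,\|P_x^{G_\eta,j}-P_x^{G_\eta}\|.$$

**Comparison of trajectories.** Let $\mathsf S_t=\sum_h\mathbb E_t[(\mathsf a_t+\mathsf b_t)(\tau^*_{1:h})]$. We claim that
$$\mathbb E_t\langle\vartheta,V^{\pi_t}-\mathbb E_tV^\pi\rangle\le5H\,\mathsf S_t.\tag{9}$$

Given $\mathcal F_t$, let $\mathsf Q^*$ be the law of $\tau^*$, and let $\mathsf Q$ be the law of a trajectory of $\pi_t$ in the table. The two laws have the same action kernels. After $\eta$, their next-state laws are those of $P_x^{E_\eta}$ and $P_x^{G_\eta}$ respectively. A stepwise coupling gives $\mathrm{TV}(\mathsf Q,\mathsf Q^*)\le\mathsf S_t$.

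With $\bar c(\cdot)$ denoting the mean cost, step $h$ contributes to the left side of (9) the amount
$$\sum_\eta\mathsf Q(\eta)\sum_jq_\eta(j)\langle j,\bar c(P_x^{G_\eta,j})\rangle-\sum_\eta\mathsf Q^*(\eta)\sum_j{\Pr}_t(\vartheta=j)\langle j,\bar c(P_x^{E_\eta})\rangle,$$
where $\eta$ has length $h$. We turn the first sum into the second in three moves.

1. Replacing $\mathsf Q$ by $\mathsf Q^*$ costs at most $2\mathsf S_t$.
2. Replacing $P^{G_\eta,j}$ by $P^{E_\eta}$ costs at most $\mathsf S_t$.
3. Replacing $q_\eta$ by $\Pr_t(\vartheta=\cdot)$ costs at most their expected $\ell_1$ distance under $\mathsf Q^*$.

The last distance is zero for histories of length one. Suppose $\eta$ is extended by a next state drawn from $P_x^{G_\eta}$. By Bayes' rule, the expected $\ell_1$ change of $q_\eta$ is
$$\sum_{j,s'}q_\eta(j)\,\big|P_x^{G_\eta,j}(s')-P_x^{G_\eta}(s')\big|\le2\mathsf b_t(\eta).$$
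Drawing the state from $P_x^{E_\eta}$ instead adds at most $2\mathsf a_t(\eta)$. So the third move costs at most $2\mathsf S_t$, which proves (9).

**Pinning.** Fix $\eta$ with $\Pr(E_\eta)>0$, drop it from the notation, and let $\varrho=\Pr(G)/\Pr(E)$.

For a kernel $P'$, let $\mathsf O_t(P')$ be the law of a uniform unrevealed index $i$ together with an outcome from $P'_{x_i}$. The indices in $I$ are unrevealed at every time $t<T$. So Definition 2 gives, for $P',P''\in\mathcal P$,
$$\|P'_x-P''_x\|\le\Gamma_I(x)\Big(1+N\,\mathsf h^2\big(\mathsf O_t(P'),\mathsf O_t(P'')\big)\Big)^{1/2}.$$
Hence $\mathsf a_t\le\Gamma_I(x)\sqrt{1+N\alpha_t}$ and $\mathsf b_t\le\Gamma_I(x)\sqrt{1+N\gamma_t}$, where
$$\alpha_t=\mathsf h^2\big(\mathsf O_t(P^E),\mathsf O_t(P^G)\big),\qquad\gamma_t=\sum_jq(j)\,\mathsf h^2\big(\mathsf O_t(P^{G,j}),\mathsf O_t(P^G)\big).$$

The two laws in $\alpha_t$ are those of $O_{t+1}$ given $(\mathcal F_t,E)$ and given $(\mathcal F_t,G)$. Since $E\subseteq G$, the chain rule for KL gives
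$$\mathbb E\Big[\sum_t\alpha_t\,\Big|\,E\Big]\le\log\varrho.\tag{10}$$

For $\gamma_t$, work under $\Pr(\cdot\mid G)$. Let $\mathsf R^j$ be the law of $O_{t+1}$ given $\mathcal F_t$ and $\vartheta=j$. It can differ from $\mathsf O_t(P^{G,j})$, because $\vartheta$ depends on future samples. Write $\mathsf I_t$ for mutual information under the conditional law given $\mathcal F_t$ and $G$. First,
$$\sum_jq(j)\,\mathsf h^2\big(\mathsf R^j,\mathsf O_t(P^G)\big)\le\mathsf I_t(\vartheta;O_{t+1}).$$
Second, $\mathsf R^j$ and $\mathsf O_t(P^{G,j})$ are mixtures over $P$ with the same weights. Their components are the laws of $O_{t+1}$ given $(\mathcal F_t,P,\vartheta=j)$ and given $(\mathcal F_t,P)$ respectively. By joint convexity of $\mathsf h^2$,
$$\sum_jq(j)\,\mathsf h^2\big(\mathsf R^j,\mathsf O_t(P^{G,j})\big)\le\mathsf I_t(\vartheta;O_{t+1}\mid P).$$

By the triangle inequality, $\gamma_t$ is at most twice the sum of these two informations. As $\vartheta$ takes $2D$ values, the chain rule gives, for every $t$,
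$$\mathbb E\Big[\sum_{t'\ge t}\gamma_{t'}\,\Big|\,\mathcal F_t,G\Big]\le b:=4\log 2D.$$

Now $(\sum_t\gamma_t)^k\le k!\sum_{t_1\le\dots\le t_k}\gamma_{t_1}\cdots\gamma_{t_k}$. Conditioning successively, as in Khasminskii's lemma, gives $\mathbb E[(\sum_t\gamma_t)^k\mid G]\le k!\,b^k$. Hence $\mathbb E[e^{\sum_t\gamma_t/(2b)}\mid G]\le2$, and the same expectation given $E$ is at most $2\varrho$. By Jensen's inequality,
$$\mathbb E\Big[\sum_t\gamma_t\,\Big|\,E\Big]\le2b\log2\varrho.\tag{11}$$

The set $I$ is independent of $E$, and $N/T\le3$. So (10), (11) and the Cauchy–Schwarz inequality give
$$\frac1T\sum_t\mathbb E[\mathsf a_t(\eta)+\mathsf b_t(\eta)\mid E_\eta]\le C\,\bar\Gamma(x)\sqrt{\log 2D\cdot\log2\varrho_\eta}.\tag{12}$$

**Summation.** With $B=A^HHN$, we have $\sqrt{\log2\varrho}\le\sqrt{\log2B}+\varrho/B$. Also $\bar\Gamma\le1$, and the probabilities $\Pr(G_\eta)$ sum to $A^h$ over histories of length $h$. Therefore
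$$\sum_{\eta\text{ of length }h}\Pr(E_\eta)\,\bar\Gamma(x)\sqrt{\log2\varrho_\eta}\le\sqrt{\log2B}\;\mathbb E\,\mathbb E_\pi\bar\Gamma(x_h)+\frac1{HN}.$$
Combining this with (8), (9) and (12) proves the theorem. ∎

### B.4 Proof of Proposition 1

(a) Take $P,P'\in\mathcal P$. Let $\mathsf s=\sum_{i\in I}\mathsf h^2(P_{x_i},P'_{x_i})$ and $\alpha=1/(4\sqrt{1+\mathsf s})$. Both $P^1=(P+P')/2$ and $P^2=P^1+\alpha(P'-P)$ lie in $\mathcal P$. At every pair,
$$\mathsf h^2(P^2,P^1)\le\alpha^2\sum_y\frac{(P(y)-P'(y))^2}{P^1(y)}\le4\alpha^2\,\mathsf h^2(P,P').$$
Since $\mathsf h^2$ is subadditive over products, the two laws of the samples are within total variation $1/2$. Some realization of $\hat P_x$ is therefore within $b$ of both $P_x^1$ and $P_x^2$. This gives $\alpha\|P_x-P'_x\|\le2b$.

(b) For $P,P'\in\mathcal P$, we have $\|P_x-P'_x\|=|\phi(x)^\top\Delta|$ for one of the listed maps $\phi$ and the corresponding parameter difference $\Delta$. At each sample of step $h$, $|\phi(x_i)^\top\Delta|\le\mathsf h(P_{x_i},P'_{x_i})$. Also $\|\Delta\|_2\le2B$. Hence $\|\Delta\|_{\Sigma_\phi}^2\le1+\mathsf s$, and the Cauchy–Schwarz inequality finishes the proof. ∎

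### B.5 Supporting lemmas and proofs

#### B.5.1 Proof of Lemma 1

(a) The claim is trivial if $u=1$, so let $u<1$. If $\ell\le4u^2$, then $v\ge2u$ with probability $\ell/(4u^2)$. Thus $\mathbb E[v-u]\ge\ell/(4u)\ge\mathbb E[\ell/(4v)]$.

Otherwise let $t$ be the largest level not exceeding $\sqrt\ell$. Then $t\ge2u$, $t>\sqrt\ell/2$, and $v\ge t$ surely. So $\ell/v\le4t\le8(v-u)$.

(b) At live nodes $1/m=\ell/\kappa$, so summing (a) gives the first bound. Since levels never decrease, $\sum_h1/m(x_h)\le v_H\sum_h1/(v_hm(x_h))$. The second bound follows by the Cauchy–Schwarz inequality.

(c) Run $\pi$ in the original model and draw $\zeta_1,\dots,\zeta_H$ along its trajectory. Under the coupling of Section 3.1, the final level is $\max\{u_0,\zeta_1,\dots,\zeta_H\}$. Let $\sigma=\sum_h\ell(x_h)$. Given the trajectory, the mean final level is at most $1$, and it is also at most
$$u_0+\sum_{\text{levels }t}\min\{t,\sigma/t\}\le u_0+4\sqrt\sigma.$$
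Finally, $\ell(x)\le2M\kappa/(1+n(x))$ and $u_0\le(N+1)^{-1/2}\le\mathrm{Unc}(\pi)$. ∎

#### B.5.2 Proof of Lemma 2

**Properties of soft planning.** For any action distribution $\varpi$ at an augmented state, (5) gives
$$\langle\varpi,Q_h\rangle+\mu\,\mathrm{KL}(\varpi\|\pi^{\rm ref}_h)=W_h+\mu\,\mathrm{KL}(\varpi\|\pi_{z,h}).\tag{13}$$
Let $\mathcal L(\pi,z)$ be the expected sum, in the model at hand, of the one-step costs in (5) and the divergences $\mu\,\mathrm{KL}(\pi_h\|\pi_h^{\rm ref})$. It is affine in $z$. By (13), $W_1(z)=\min_\pi\mathcal L(\pi,z)=\mathcal L(\pi_z,z)$, and the same representation holds from every state.

By Lemma 1(b), the expected sum of the $\lambda$-terms is at most $\sqrt{8/\kappa}\,\|\lambda\|_2\,\mathbb Ev_H\le\|\lambda\|_2$ in absolute value. It follows that $W_h$, $Q_h$ and $Z_w(y)$ are $2$-Lipschitz in $z$ for $|\cdot|$. For $z\in\mathcal Z$ with $|z|\le2$, they lie in $[0,8]$, because the one-step costs are nonnegative and $\pi^{\rm ref}$ gives the upper bound.

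The function $W_1-f^*$ is concave and $3$-Lipschitz, and $\Psi$ is strictly convex. So (6) has a unique solution. Comparing it with $z=0$ gives $\Psi(\hat z)\le1+3|\hat z|$. Since $\Lambda\ge2$, this forces $|\hat z|\le2$.

**A convex transform.** Define $\chi_u(t)=t-\delta u\,(t-t^2/16)$ on $[0,8]$ and $\chi_u(t)=t-4\delta u$ for $t\ge8$. It has three properties.

- (T1) $\chi_u$ is convex with slope in $[1/2,1]$, $\chi_u(0)=0$, and $\chi_u(t)\ge t-4\delta u$.
- (T2) $\chi_u\le\chi_v+4\delta(v-u)$ for $u\le v$.
- (T3) $\mathbb E\chi_u(X)=\chi_u(\mathbb EX)+\delta u\operatorname{Var}(X)/16$ for $X\in[0,8]$.

**The dual value.** As a function of the occupancy measure, $F$ is convex and continuous on a compact convex set. By (3) and the minimax theorem, there is a deterministic $z^\circ=(\theta^\circ,0)\in\mathcal Z$ with
$$W_1^\circ-f^*(\theta^\circ)=F(\pi^\circ)+1-\beta u_0.$$
Here $W^\circ$ denotes (5) at $z^\circ$ with the true laws and penalty $\beta$. Hats denote the empirical laws and penalty $\beta+5\delta$.

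**Lemma 3 (Pessimism at a fixed dual variable).** $\mathbb E\,\hat W_1(z^\circ)\ge W_1^\circ-12\delta u_0$.

The proof is in Appendix B.5.3. Since $\Psi(z^\circ)\le e^{-\Lambda}\le\delta u_0$, the optimality of $\hat z$ gives
$$\mathbb E[\hat W_1(\hat z)-f^*(\hat\theta)]\ge F(\pi^\circ)+1-\beta u_0-13\delta u_0.\tag{14}$$

**Telescoping along $\pi^\circ$.** Evaluate all hatted quantities at $\hat z$. For $w=(x,v)$ let
$$e_w=\chi_v(\hat P_w\hat Z_w)-P_w\chi_v(\hat Z_w),$$
which vanishes at halted nodes. By (13) and (T1), at each augmented state
$$\chi_u(\hat W_h)+\tfrac\mu2\mathrm{KL}(\pi_h^\circ\|\pi_{\hat z,h})\le\langle\pi_h^\circ,\chi_u(\hat Q_h)\rangle+\mu\,\mathrm{KL}(\pi_h^\circ\|\pi_h^{\rm ref}).$$
By (T1) and (T2),
$$\chi_u(\hat Q_h)\le\mathbb E_v\Big[(\beta+9\delta)(v-u)+\frac{\hat\lambda_w}{\sqrt{m(x)}}+e_w+P_w\Big(\langle\hat\theta,c\rangle+\frac1H+\chi_v(\hat W_{h+1})\Big)\Big].$$

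Sum these inequalities along $\pi^\circ$ under the true laws. Use $\langle\hat\theta,\bar V^{\pi^\circ}\rangle\le f(\bar V^{\pi^\circ})+f^*(\hat\theta)$ and $\chi_{u_0}(t)\ge t-4\delta u_0$. With $U=U(\pi^\circ)$, this gives
$$\frac\mu2\mathrm{KL}(\pi^\circ\|\pi_{\hat z})\le F(\pi^\circ)+1-\beta u_0-\big[\hat W_1(\hat z)-f^*(\hat\theta)\big]+9\delta U+4\delta u_0+\mathsf E,\tag{15}$$
where $\mathsf E=\sum_{w\text{ live}}d^{\pi^\circ}(w)\big(\hat\lambda_w/\sqrt{m(x)}+e_w\big)$.

**Lemma 4 (Stability).** At each live node $w=(x,v)$,
$$\mathbb Ee_w\le\frac{4(144p\Lambda)^2}{\delta v\,m(x)}+144p\Lambda\,\frac{\mathbb E\hat\lambda_w}{\sqrt{m(x)}}.$$

The proof is in Appendix B.5.4. The weights $d^{\pi^\circ}(w)$ are deterministic. So Lemma 4, Lemma 1(b) and $\|\hat\lambda\|_2\le2$ give
$$\mathbb E\,\mathsf E\le\frac{32(144p\Lambda)^2}{\delta\kappa}\,U+290\,p\Lambda\sqrt{\frac8\kappa}\;U\le2\delta U.$$
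Insert this and (14) into (15), and use $u_0\le U$. We obtain $\frac\mu2\mathbb E\,\mathrm{KL}(\pi^\circ\|\pi_{\hat z})\le28\delta U$.

**Computation.** On $\{z\in\mathcal Z:|z|\le2\}$, the objective in (6) has a polynomial Lipschitz constant, because $e^\Lambda$ is polynomial. By (17) below, its strong concavity is at least inverse polynomial. A supergradient requires one backward pass, one forward pass and one call to $f^*$.

The ellipsoid method therefore finds, in polynomial time, a point within $\delta u_0/H$ of $\hat z$. The function $\mu\log\pi_z$ is $4$-Lipschitz in $z$. So $\mu\,\mathrm{KL}$ changes by at most $4\delta u_0\le4\delta U$. ∎

#### B.5.3 Proof of Lemma 3

Fix a live node $w=(x,v)$ and write $m=m(x)$. The function $Z_w^\circ$ is deterministic. Let $\sigma^2$ be its variance under $P_w$. Since $\chi_v$ is $1$-Lipschitz, Bernstein's inequality gives, with probability at least $1-e^{-\Lambda}$,
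$$(P_w-\hat P_w)\chi_v(Z_w^\circ)\le\sqrt{\frac{2\sigma^2\Lambda}m}+\frac{16\Lambda}{3m}\le\frac{\delta v\sigma^2}{16}+\frac{14\Lambda}{\delta vm}.$$
By (T3) and the choice of $\kappa$, this implies
$$\hat P_w\chi_v(Z_w^\circ)\ge\chi_v(P_wZ_w^\circ)-\frac{\delta\,\ell(x)}{8v}.\tag{16}$$
With probability at least $1-\delta u_0$, (16) holds at all live nodes. At halted nodes it holds without the last term.

On this event we show $\hat W_h(s,u)\ge\chi_u(W_h^\circ(s,u))$ at $z^\circ$ by backward induction. The claim is trivial at $h=H+1$. The claim at $h+1$ and (T1) give $\hat Z_w\ge\chi_v(Z_w^\circ)$. Then (16), Lemma 1(a), (T2) and (T1) give
$$\hat Q_h\ge\mathbb E_v\big[\beta(v-u)+\chi_u(P_wZ_w^\circ)\big]\ge\chi_u(Q_h^\circ).$$
For every action distribution $\varpi$, (T1) and (13) now give
$$\langle\varpi,\hat Q_h\rangle+\mu\,\mathrm{KL}(\varpi\|\pi_h^{\rm ref})\ge\chi_u\big(\langle\varpi,Q_h^\circ\rangle+\mu\,\mathrm{KL}(\varpi\|\pi_h^{\rm ref})\big)\ge\chi_u(W_h^\circ).$$
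Minimizing over $\varpi$ completes the induction.

Thus $\hat W_1(z^\circ)\ge W_1^\circ-4\delta u_0$ on the event, and $\hat W_1(z^\circ)\ge W_1^\circ-8$ off it. Taking expectations proves the lemma. ∎

#### B.5.4 Proof of Lemma 4

Let $y_1,\dots,y_m$ be the batch at $w$, where $m>\kappa\ge2$. Remove $y_i$ from $\hat P_w$ and change nothing else. Write $z=\hat z$, and use primes for the resulting model and its solution. Let $\pi$ and $\pi'$ be the two policies, and let $d$ and $d'$ be their probabilities of visiting $w$ in their own models. Put
$$\Delta_i=|z-z'|,\qquad\nu=2\Lambda\Psi(z),\qquad\nu'=2\Lambda\Psi(z').$$

**Curvature.** For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ (Ball et al., 1994), and $q-1\ge1/p$. Together with $e^t\ge1+t$, this gives
$$\Psi(z')\ge\Psi(z)+\langle\nabla\Psi(z),z'-z\rangle+\frac\nu{2p}|z'-z|^2.\tag{17}$$
This inequality holds for any two points.

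**Optimality.** The smooth function $\hat W_1$ has the affine majorant $\mathcal L(\pi,\cdot)$, which touches it at $z$. So the first-order condition for (6) reads
$$\mathcal L(\pi,z')-\hat W_1(z)-\langle\nabla\Psi(z),z'-z\rangle\le f^*(\theta')-f^*(\theta).$$
Add the corresponding condition for $z'$ and apply (17) in both directions:
$$\frac{\nu+\nu'}{2p}\Delta_i^2\le\big[\hat W_1(z)-\mathcal L'(\pi',z)\big]+\big[\hat W_1'(z')-\mathcal L(\pi,z')\big].$$

For a given dual variable $\tilde z$, the function $Z_w(\tilde z;\cdot)$ uses only later steps, so it is the same in both models. Define
$$\Xi(\tilde z)=(\hat P_w-\hat P'_w)Z_w(\tilde z)=\frac{Z_w(\tilde z;y_i)-\hat P_wZ_w(\tilde z)}{m-1}.$$
Sum (13) for $\hat W(z)$ along $\pi'$ in the primed model, discarding the nonnegative divergences on its right side. This bounds the first bracket by $d'\,\Xi(z)$. Symmetrically, the second bracket is at most $-d\,\Xi(z')$. Hence
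$$\frac{\nu+\nu'}{2p}\Delta_i^2\le|d'-d|\,|\Xi(z)|+d\,|\Xi(z)-\Xi(z')|.\tag{18}$$

**The role of $\lambda$.** The derivative of the objective in $\lambda_w$ is $d/\sqrt m-\nu\lambda_w$, and $d\ge0$. Optimality over $\lambda_w\ge0$ therefore forces $d=\sqrt m\,\nu\lambda_w$. Likewise $d'=\sqrt m\,\nu'\lambda'_w$.

Since $|z|,|z'|\le2$, we have $|\nu-\nu'|\le(\nu+\nu')\,|\log(\nu/\nu')|\le4\Lambda(\nu+\nu')\Delta_i$. Thus
$$|d'-d|\le\sqrt m\,\big(\nu'\Delta_i+2|\nu-\nu'|\big)\le9\Lambda\sqrt m\,(\nu+\nu')\Delta_i.$$
The Lipschitz bound on $Z_w$ gives $|\Xi(z)-\Xi(z')|\le8\Delta_i/m$. Substituting into (18), the factor $\nu+\nu'$ cancels, and
$$\Delta_i\le\frac{36p\Lambda}{\sqrt m}\Big(\big|\hat Z_w(y_i)-\hat P_w\hat Z_w\big|+\hat\lambda_w\Big).\tag{19}$$

**Generalization.** Let $\hat\sigma^2$ be the variance of $\hat Z_w$ under $\hat P_w$. The function $Z_w(z';\cdot)$ is independent of $y_i$. So $\chi_v(Z_w(z';y_i))-P_w\chi_v(Z_w(z'))$ has mean zero. Replacing $z'$ by $z$ changes it by at most $4\Delta_i$. Averaging over $i$ and using (19),
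$$\mathbb E\,(\hat P_w-P_w)\chi_v(\hat Z_w)\le\frac{144p\Lambda}{\sqrt m}\,\mathbb E[\hat\sigma+\hat\lambda_w].$$

By (T3), $e_w=(\hat P_w-P_w)\chi_v(\hat Z_w)-\delta v\hat\sigma^2/16$. The lemma follows from $a\hat\sigma-\delta v\hat\sigma^2/16\le4a^2/(\delta v)$ with $a=144p\Lambda/\sqrt m$. ∎
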